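# Minimax Regret of Distributed Bandits with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative stochastic bandits in which each agent has its own subset of the arms and its own action rate. The gap-dependent regret of this model is well understood, but its worst-case regret has not been determined as a function of the subsets and the rates. We determine it for every system, up to a factor that depends only on the size $k$ of the largest subset. Spread the agents' pulls over the arms as evenly as their subsets allow, let $\rho_i$ be the load of arm $i$, and put $\Phi=\sum_i\min\{\rho_i,\sqrt{\rho_i}\}$. An anytime algorithm, CO-MOSS, has regret at most $15\Phi$. Once all loads exceed $\ln(k+1)$, every policy has worst-case regret $\Omega(\Phi/\sqrt{\log k})$. Both bounds are attained, the lower one by a second algorithm, CO-SH, on a multi-scale system. Last, approximating the minimax regret within some fixed power of $\log k$ is NP-hard. Hence no efficiently computable formula gives it up to constants for all systems, unless P = NP.

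## 1 Introduction

A multi-armed bandit learner is usually judged in two ways. Gap-dependent bounds fix the reward distributions and let the horizon grow. Minimax bounds fix the horizon and take the worst distributions. For one learner with $K$ arms and $N\ge K$ pulls, the minimax regret is $\Theta(\sqrt{KN})$ [3, 4].

In distributed bandits, several agents learn the same arms and share their observations. If all agents can pull all arms, the group behaves like one learner. This paper concerns the case where they cannot.

### 1.1 Worst-Case Regret with Heterogeneous Agents

We use the action-constrained cooperative model (AC-CMA2B) of Yang, Chen, Hajiesmaili, Lui and Towsley [16]. Agent $j$ makes $N_j$ pulls from a local set of $K_j$ arms and competes with its best local arm. Yang et al. bound the total regret by $O(\sum_i\log T/\tilde\Delta_i)$, where $\tilde\Delta_i$ is the smallest positive gap of arm $i$ among the agents that hold it. Baek and Farias [5] and Wang et al. [15] show that an arm which is optimal for some agent is explored for free and drops out of the logarithmic term. The exact asymptotic constant is given in [5].

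These results do not give the worst case. There, two upper bounds are standard. Treating the group as one sleeping bandit [13] gives $\tilde O(\sqrt{KN})$, where $N=\sum_jN_j$. Running the agents separately gives $O(\sum_j\sqrt{K_jN_j})$. Neither depends on how the local sets overlap, and both can be polynomially loose on the same system. We ask: *what is the minimax total regret of a given system of local sets and action rates?*

### 1.2 Motivating Application

Suppose several clinics pool their outcome data. Each may prescribe only some of the treatments, and they see patients at different rates. Before the study starts, the eligibility lists and patient volumes are known, but the gaps between treatments are not. The minimax regret is the best guarantee on the cost of learning that can be given at that point.

### 1.3 Contributions

Our general upper bound shares a step with the analysis in [16]: regret can be charged to arms rather than to agents, because the $s$-th pull of an arm has a small gap whichever agent makes it. Our results are as follows.

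First, we identify the gap-free counterpart of $\tilde\Delta_i$, the *balanced load* $\rho_i$, and prove a lower bound in terms of these loads for every system. The main obstacle is free exploration. We show that if it defeats our first family of hard instances, then the agents who supply it suffer on a second family.

Second, we give an anytime algorithm, CO-MOSS, with regret at most $15\Phi$. It also keeps the gap-dependent order of [16]. Thus the minimax regret is $\Theta(\Phi)$ for all systems with bounded local sets and for all regular systems.

Last, we show that the remaining factor $\sqrt{\log k}$ is real. We construct systems with minimax regret $\Theta(\Phi/\sqrt{\log k})$, and use them to prove that approximating the minimax regret within $(\log k)^\gamma$ is NP-hard for some $\gamma>0$.

The closest work is by Blanchard and Goyal [6], who study the *largest individual* regret of agents with equal rates. Their algorithm is minimax optimal for that objective within a factor $\log^2T$, and they give combinatorial upper and lower bounds that agree on some systems. The largest individual regret determines the total only up to a factor of the number of agents. We study the total, allow arbitrary rates, and lose no factor depending on $T$ or on the number of agents. To our knowledge, this is the first characterization of the minimax total regret for arbitrary local sets.

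## 2 Model and Preliminaries

### 2.1 System Model

There are $M$ agents and $K$ arms. Agent $j$ holds a local set $\mathcal K_j$ of size $K_j$, where $2\le K_j\le k$, and every arm is held by some agent. Each pull of arm $i$ returns an independent Bernoulli reward with mean $\mu_i$. Agent $j$ has action rate $\theta_j=1/\omega_j$, with $\omega_j$ an integer, and acts in rounds $\omega_j,2\omega_j,\dots$. In $T$ rounds it makes $N_j=\lfloor\theta_jT\rfloor\ge1$ pulls.

We number the pulls $t=1,\dots,N$ by round, and within a round by agent. Unless stated otherwise, each observation is shared before the next pull. Delays and simultaneous pulls are covered in Section 4.2. Theorems 1 and 2 hold for any fixed order of the pulls, so they also apply to sleeping bandits with a fixed sequence of available sets.

### 2.2 Performance Metrics

If agent $j_t$ makes pull $t$ and chooses arm $I_t$, the total regret is
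$$R_T=\sum_{t=1}^N\Big(\max_{i\in\mathcal K_{j_t}}\mu_i-\mu_{I_t}\Big).$$
The minimax regret of the system is $R_T^*=\inf\sup_\mu\mathbb E[R_T]$. The infimum is over all policies, including randomized and centralized ones that know the system and $T$.

### 2.3 Additional Notations and Terminologies

Let $\mathcal A_i$ be the set of agents holding arm $i$. Let $\tilde\Delta_i$ be the smallest positive value of $\max_{i'\in\mathcal K_j}\mu_{i'}-\mu_i$ over $j\in\mathcal A_i$, or $0$ if there is none. A system is *regular* if all $K_j$ equal $k$ and $\sum_{j\in\mathcal A_i}N_j$ is the same for all arms. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

An *allocation* is a matrix $x_{ji}\ge0$, supported on $i\in\mathcal K_j$, with $\sum_ix_{ji}=N_j$. Fix an allocation whose loads $\rho_i=\sum_jx_{ji}$ minimize $\sum_i\rho_i^2$. These *balanced loads* are unique and computable in polynomial time. They are classical in polymatroid theory and load balancing [10, 11]. The optimality condition is
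$$x_{ji}>0\ \Longrightarrow\ \rho_i=\min_{i'\in\mathcal K_j}\rho_{i'}.\tag{1}$$
In particular, $\rho_i\ge N_j/K_j>0$ for all $i\in\mathcal K_j$. We define
$$\varphi(x)=\min\{x,\sqrt x\},\qquad \Phi=\sum_i\varphi(\rho_i).$$

**Remark 1.** The aggregate rate $\sum_{j\in\mathcal A_i}\theta_j$ used in [16] measures how fast arm $i$ could be sampled by itself. The load $\rho_i$ measures how often it can be sampled when all arms need attention at once.

## 3 Algorithms

CO-MOSS applies to every system. CO-SH is designed for one family of systems, on which its regret is of smaller order than $\Phi$.

### 3.1 Confidence Interval

Let $\hat\mu_{i,s}$ be the mean of the first $s$ observations of arm $i$, pooled over all agents. We use the width of MOSS [3],
$$\mathrm{CI}(c,s)=\sqrt{\ln^+(c/s)/s},\qquad \ln^+=\max\{\ln,0\}.$$
It is nondecreasing in $c$ and nonincreasing in $s$. MOSS takes $c=N/K$, and its anytime version [7] takes $c=t/K$. We give each arm its own $c$.

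### 3.2 CO-MOSS: Cooperative MOSS Algorithm

Each arm has a counter $c_i$, initially $0$. The counters are updated by greedy load balancing. They depend only on the sequence of local sets and not on the rewards.

**Algorithm 1 (CO-MOSS).** When agent $j$ makes pull $t$:

1. Let $i'$ be the first arm of $\mathcal K_j$ with the smallest counter, and let $\underline c_t=c_{i'}$.
2. If $\underline c_t=0$, pull $i'$. Otherwise pull the arm $i\in\mathcal K_j$ maximizing $\hat\mu_{i,s_i}+\mathrm{CI}(c_i,s_i)$. Here the first $s_i$ observations of $i$ are the ones available, and the index is $+\infty$ if $s_i=0$.
3. Increase $c_{i'}$ by one and share the observation.

### 3.3 CO-SH: Cooperative Sequential Halving Algorithm

**Ladders.** An *item* $a$ is a pair of arms, and its value $\nu_a$ is the larger of their two means. An agent holds an item if it holds both arms. Let $V$ be a set of $n=2^L$ disjoint items, and let $m$ be a multiple of $n^n$.

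The *ladder* on $V$ has classes $\ell=0,\dots,L$, each consisting of $m$ agents of rate $1$. The agents of class $\ell$ are labelled by the tuples in $V^{2^\ell}$, with each tuple used equally often. Each agent holds the items in its tuple. Set systems with equal weight on every size scale are familiar from radio broadcast and unique coverage [1, 8].

**Measurements.** To *measure* an item with budget $z$, run five fresh copies of CO-MOSS on its two arms, for $z$ pulls each. Return the median of the five average rewards.

**Algorithm 2 (CO-SH).** Epoch $\kappa=0,1,\dots$ lasts $\tau_\kappa=480\,n4^\kappa$ rounds and builds a ranking $\sigma_\kappa$ of $V$. The ranking $\sigma_{-1}$ is arbitrary. Set $A_0=V$, and run stages $r=0,1,\dots$ as follows.

1. Put $z_r=m4^\kappa\lceil(3/2)^r\rceil$ and $\varepsilon_r=70/\sqrt{z_r}$. Choose $\ell$ with $n/(2|A_r|)<2^\ell\le n/|A_r|$. The *testers* of $a\in A_r$ are the class-$\ell$ agents whose tuple has exactly one entry in $A_r$, namely $a$. They measure $a$ twice with budget $z_r$, obtaining $\hat\nu_a$ and $\hat\nu'_a$.
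2. If $|A_r|<8$, place $A_r$ at the top in decreasing order of $\hat\nu$. This completes $\sigma_\kappa$.
3. Otherwise let $q=\lfloor|A_r|/4\rfloor$. Let $P$ consist of the $q$ items with the largest $\hat\nu$, and let $y=\min_{a\in P}\hat\nu_a$. Draw a uniformly random $q$-subset $Z$ of $A_r$, and set
$$A_{r+1}=P\cup\{a\in Z:\hat\nu'_a\ge y-14\varepsilon_r\}.$$
Give the removed items the ranks $|A_{r+1}|+1,\dots,|A_r|$, in decreasing order of $\hat\nu$.

Every pull not used for a measurement goes to the agent's top item under $\sigma_{\kappa-1}$. The arm within that item is chosen by a copy of CO-MOSS that belongs to the item and is restarted in each epoch.

**Remark 2.** Repeated halving comes from median elimination [9] and sequential halving [12]. The random second chance in step 3 lets one ranking serve all $L+1$ classes at the price of one.

## 4 Theoretical Results

Proofs are in Appendix A.

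### 4.1 An Overview of Our Results

**Theorem 1 (Regret lower bound).** For every system and every horizon,
$$R_T^*\ge10^{-6}\sum_i\varphi(\eta\rho_i),\qquad \eta=\frac1{48\ln(k+1)}.$$
For regular systems the bound holds with $\eta=1/4$.

**Theorem 2 (Expected regret of CO-MOSS).** Suppose that at each pull, $s_i$ is at least the number of earlier pulls of arm $i$ minus $\Lambda_i$. (Immediate sharing gives $\Lambda_i=0$.) Let $c_i$ denote the final counters. For all $\mu$,
$$\mathbb E[R_T]\le12\sum_i\sqrt{c_i}+\sum_i\Lambda_i\le15\,\Phi+\sum_i\Lambda_i.$$
Moreover, for a constant $C_\mu$ depending only on $\mu$ and the local sets,
$$\mathbb E[R_T]\le\sum_{i:\tilde\Delta_i>0}\frac{18\ln N}{\tilde\Delta_i}+\sum_i\Lambda_i+C_\mu.$$

Since $\varphi(\lambda x)\ge\lambda\varphi(x)$ for $\lambda\le1$, the two theorems give the following.

**Corollary 1.** Always, $\Omega(\Phi/\log k)\le R_T^*\le15\Phi$. If all $\rho_i\ge\ln(k+1)$, as happens when all $N_j\ge K_j\ln(k+1)$, then
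$$\Omega\Big(\frac1{\sqrt{\log k}}\Big)\sum_i\sqrt{\rho_i}\ \le\ R_T^*\ \le\ 15\sum_i\sqrt{\rho_i}.$$
For regular systems, $R_T^*=\Theta(\Phi)$ at every horizon.

**Theorem 3 (Expected regret of CO-SH).** On the ladder with $n\ge2$ items, which has $K=k=2n$, CO-SH has worst-case regret $O(\Phi/\sqrt{\log k})$ for all sufficiently large $T$. Hence $R_T^*=\Theta(\Phi/\sqrt{\log k})$ for these $T$.

**Theorem 4 (Hardness of the minimax regret).** There is $\gamma>0$ such that, for every sufficiently large constant $k$, it is NP-hard to approximate $R_T^*$ within a factor $(\log k)^\gamma$. The input is $T$ and an explicitly listed system with unit rates and local sets of size at most $k$.

### 4.2 Discussions

**Regret Optimality.** Give every agent of a ladder access to all arms. This preserves $K$, $k$, $M$, the rates and the balanced loads. But the system becomes regular, so its minimax regret rises by a factor $\Theta(\sqrt{\log k})$. No function of those parameters can therefore improve on Corollary 1 by more than a constant. By Theorem 4, unless P = NP, every efficiently computable function of the whole system also loses a power of $\log k$.

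**Comparison with Earlier Bounds.** Cauchy–Schwarz gives $\Phi\le\sqrt{KN}$, and also $\Phi\le\sum_{j,i}\sqrt{x_{ji}}\le\sum_j\sqrt{K_jN_j}$. So Theorem 2 implies both bounds of Section 1.1, with no logarithmic factor.

**Performance with Delays.** Suppose the agents know the schedule, act simultaneously within a round, and use exactly the observations that are at least $d\ge1$ rounds old. Then Theorem 2 applies with $\Lambda_i=\sum_{j\in\mathcal A_i}\lceil d\theta_j\rceil$, which does not grow with $T$. Theorem 1 still holds, because delays only restrict the policy. Theorems 3 and 4 are proved for immediate sharing.

## 5 Examples

We evaluate the bounds on three systems. These are calculations, not simulations.

**Example 1.** Put $K$ arms on a cycle, and give each of the $K$ windows of $k$ consecutive arms to an agent of rate $1$. The system is regular and $\rho_i=T$. So $R_T^*=\Theta(K\sqrt T)$ for every $2\le k\le K$. Without cooperation the order is $K\sqrt{kT}$ when $T\ge k$.

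**Example 2.** Let $n\ge2$ and let all rates be $1$. Let $n^2$ agents hold $\{0,0'\}$, and for each $i=1,\dots,n$ let one agent hold $\{0,i\}$. The loads are $n^2T/2$ on arms $0,0'$ and $T$ on the others, so $R_T^*=\Theta(n\sqrt T)$. The two earlier bounds are of order $n^{3/2}\sqrt T$ and $n^2\sqrt T$.

**Example 3.** In Example 2, keep just one agent on $\{0,0'\}$ and slow the other $n$ agents to rate $n^{-2}$. For $T\ge n^2$ we get $R_T^*=\Theta(\sqrt T)$, whatever the number of arms.

## 6 Conclusion

The balanced loads determine the minimax regret of heterogeneous agents up to a factor $\sqrt{\log k}$, and this factor is sharp. Two quantitative questions remain. When loads are below $\log k$, our bounds can differ by a factor $\log k$, which we have not shown to be necessary. We also do not know whether the exponent in Theorem 4 can be raised to $1/2$.

## Appendix A: Proofs

### A.1 A Proof of Theorem 1

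The *weight* of a set of agents is the sum of their $N_j$. We use two standard facts [14, Lemma 15.1 and Theorem 14.2].

- If two instances differ only in arm $i$, the KL divergence between the laws of the history is the divergence between that arm's two reward laws times its expected number of pulls under the first instance.
- For any event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$.

The first lemma charges the regret to arms and tests each arm separately.

**Lemma 1.** Fix $h_i\in\{1,\frac12,\frac14,\dots\}$. Let $\xi_i\in\{-1,0,1\}$ be independent, with $p_i=\Pr(\xi_i=1)\le\frac12$, and with $\Pr(\xi_i=-1)\ge\frac14$ whenever $p_i>0$. For $j\in\mathcal A_i$ put
$$v_{ji}=\max_{i'\in\mathcal K_j\setminus\{i\}}h_{i'}\xi_{i'}.$$
Call $j$ *free* for $i$ if $v_{ji}\le-h_i$, and *pivotal* for $i$ if $|v_{ji}|\le h_i/2$. Let $F_i$ and $W_i$ be the weights of the free and the pivotal agents. For every integer $r\ge0$,
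$$512R_T^*\ge2^{-r}\sum_ih_i\,\mathbb E\Big[\min\{p_iW_i,\,4^rh_i^{-2}\}\,\mathbf 1\{F_i\le4^rh_i^{-2}\}\Big].$$

*Proof.* Let $\beta=2^{-r}/8$ and $\mu_i=\frac12+\beta h_i\xi_i$. Fix a policy, let $N_{ji}$ count the pulls of $i$ by $j$, and define
$$G_i=\beta\sum_{j\in\mathcal A_i}\Big[N_{ji}(v_{ji}-h_i\xi_i)^++(N_j-N_{ji})(h_i\xi_i-v_{ji})^+\Big].$$
Summed over $i$, the first terms equal $R_T$. The second term is nonzero only if $i$ is the unique best arm of $j$, and it is then at most the regret of $j$. Hence $\sum_iG_i\le2R_T$.

Fix $i$ with $p_i>0$, and put $z=4^rh_i^{-2}$ and $g=\beta h_i/2$. Condition on the other coordinates of $\xi$, which determine $F_i$ and $W_i$, and suppose $F_i\le z$. Subscripts $\pm$ refer to $\xi_i=\pm1$.

Let $Y$ be the expected number of pulls of $i$ by non-free agents when $\xi_i=-1$. Since the $h$'s are powers of two, these agents have $v_{ji}\ge-h_i/2$. So $\mathbb E_-G_i\ge gY$. If $Y\ge z$, the conditional mean of $G_i$ is at least $gz/4$.

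Suppose instead that $Y<z$. One observation of $i$ has divergence at most $4\beta^2h_i^2/(\frac14-\beta^2h_i^2)\le1/(3z)$, so $\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le(F_i+Y)/(3z)\le2/3$. Let $E$ be the event that the pivotal agents pull $i$ more than $W_i/2$ times in total. Then $\mathbb P_-(E)+\mathbb P_+(E^c)\ge\frac14$, and
$$\mathbb E_-G_i\ge\tfrac12gW_i\,\mathbb P_-(E),\qquad\mathbb E_+G_i\ge\tfrac12gW_i\,\mathbb P_+(E^c).$$
Both signs have probability at least $p_i/2$. So the conditional mean of $G_i$ is at least $gp_iW_i/16$.

In both cases it is at least $2^{-r}h_i\min\{p_iW_i,z\}/256$. Summing over $i$ proves the lemma. ∎

The next lemma chooses the $p_i$ so that many agents are unlikely to hold a second good arm. It is the only source of the logarithm.

**Lemma 2.** Let $\eta=1/(48\ln(k+1))$. For every nonempty set $S$ of arms, there are numbers $p_i\in(0,\frac14]$, $i\in S$, and a set $J$ of agents such that:

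- (a) every $j\in J$ has $\sum_{i\in S}x_{ji}>0$ and $\sum_{i\in\mathcal K_j\cap S}p_i\le\frac14$;
- (b) with $d_i$ the weight of $J\cap\mathcal A_i$, the arms of $S$ satisfying $p_id_i\ge\eta\rho_i$ carry at least half of $\rho(S)=\sum_{i\in S}\rho_i$.

*Proof.* Let $a_j=\sum_{i\in S}x_{ji}\le N_j$, $J_0=\{j:a_j>0\}$ and $\lambda=12\eta$. For $J\subseteq J_0$ put $e_i(J)=\sum_{j\in J\cap\mathcal A_i}a_j$. Choose $J$ to minimize
$$\Gamma(J)=\sum_{j\in J_0\setminus J}a_j+\lambda\sum_{i\in S}\rho_i\ln\Big(1+\frac{e_i(J)}{\rho_i}\Big).$$
Write $e_i=e_i(J)$ and set $p_i=\frac\lambda4\cdot\frac{\rho_i}{\rho_i+e_i}$.

Removing an agent $j$ from $J$ does not decrease $\Gamma$. Since $\ln u-\ln(u-a)\ge a/u$, this gives $a_j\ge\lambda a_j\sum_{i\in\mathcal K_j\cap S}\rho_i/(\rho_i+e_i)$, which proves (a).

We have $\sum_{i\in S}e_i(J_0)\le k\rho(S)$. By minimality and Jensen's inequality,
$$\sum_{j\in J_0\setminus J}a_j\le\Gamma(J_0)\le\lambda\rho(S)\ln(k+1)=\rho(S)/4.$$
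Also $e_i\ge\rho_i-\sum_{j\in J_0\setminus J}x_{ji}$. Hence the arms with $e_i<\rho_i/2$ carry load at most $\rho(S)/2$. Every other arm has $p_id_i\ge p_ie_i\ge\lambda\rho_i/12$, which proves (b). ∎

We now prove the theorem. Give arm $i$ the level $b_i=\max\{0,\lfloor\log_4(\eta\rho_i)\rfloor\}$, and put $h_i=2^{-b_i}$ and $m_i=4^{b_i}$. Then
$$m_i>\eta\rho_i/4,\qquad h_i\eta\rho_i\ge\varphi(\eta\rho_i).$$
Apply Lemma 2 to the arms of each level, and call the arms in (b) *useful*. A regular system has equal loads and hence one level. There, (a) and (b) hold with $\eta=\frac14$, with $p_i=1/(4k)$, and with $J$ the set of all agents.

Let $B$ be a uniformly random subset of the arms. Let $Q_i$ be the weight of those $j\in\mathcal A_i$ for which every $i'\in\mathcal K_j\setminus\{i\}$ lies in $B$ and has $h_{i'}\ge h_i$. Put
$$\Xi=\sum_ih_im_i\Pr(Q_i\ge m_i).$$
We use two priors. The first is hard when $\Xi$ is small, and the second when it is large.

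**(1) Rare good arms.** Let $\xi_i$ equal $-1,0,1$ with probabilities $\frac12,\frac12-p_i,p_i$. Taking $B=\{i:\xi_i=-1\}$ gives $F_i=Q_i$.

Let $i$ be useful, let $J$ be the set chosen for its level, and let $j\in J\cap\mathcal A_i$. By (a) and Equation (1), every arm of $\mathcal K_j$ has level at least $b_i$. So $v_{ji}>h_i/2$ requires another arm of $\mathcal K_j$ at level $b_i$ to have $\xi=1$, which has probability at most $\frac14$. By Markov's inequality, with probability at least $\frac12$ the agents for which this happens have weight at most $d_i/2$. All other agents of $J\cap\mathcal A_i$ are free or pivotal.

Suppose also that $Q_i<m_i$. Then $Q_i\le\eta\rho_i$: at level $0$ the integer $Q_i$ is zero, and at higher levels $m_i\le\eta\rho_i$. Since $\eta\rho_i\le p_id_i\le d_i/4$, we get $W_i\ge d_i/4$. Thus $\min\{p_iW_i,m_i\}\ge\eta\rho_i/4$. Lemma 1 with $r=0$ gives
$$512R_T^*\ge\sum_{i\text{ useful}}\frac{h_i\eta\rho_i}4\Big(\frac12-\Pr(Q_i\ge m_i)\Big)\ge\frac1{16}\sum_i\varphi(\eta\rho_i)-\Xi.\tag{2}$$

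**(2) Frequent good arms.** Let $\xi_i$ equal $-1,0,1$ with probabilities $\frac14,\frac14,\frac12$, and take $B=\{i:\xi_i\le0\}$. Every free agent is counted in $Q_i$. Given $B$, an agent $j$ counted in $Q_i$ is free with probability $2^{1-K_j}\le\frac12$. Otherwise it has $v_{ji}=0$ and is pivotal. By Markov's inequality, $W_i\ge Q_i/4$ with conditional probability at least $\frac13$.

For $r\ge1$ let $E_{i,r}=\{4^{r-1}m_i\le Q_i<4^rm_i\}$. Lemma 1 gives
$$512R_T^*\ge2^{-r}\sum_ih_i\cdot\frac{4^rm_i}{32}\cdot\frac{\Pr(E_{i,r})}3=\frac{2^r}{96}\sum_ih_im_i\Pr(E_{i,r}).$$
Multiplying by $2^{-r}$ and summing over $r\ge1$ yields $\Xi\le96\cdot512R_T^*$. Substitute this in Equation (2). The theorem follows because $16\cdot97\cdot512<10^6$. ∎

### A.2 A Proof of Theorem 2

Hoeffding's lemma and Ville's inequality give, for $s_0,x>0$,
$$\Pr\Big(\sup_{s\ge s_0}(\hat\mu_{i,s}-\mu_i)>x\Big)\le e^{-2s_0x^2},\tag{3}$$
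and the same holds for $\mu_i-\hat\mu_{i,s}$. Define
$$D_i(c)=\sup_{s\ge1}\big(\mu_i-\hat\mu_{i,s}-\mathrm{CI}(c,s)\big)^+,\qquad Z_{i,s}=\sup_{s'\ge s}(\hat\mu_{i,s'}-\mu_i).$$

Split the range of $s$ into $s\ge c/2$ (block $0$) and $c2^{-r-1}\le s<c2^{-r}$ (block $r\ge1$). On block $r$ the width is at least $u_r=\sqrt{r2^r\ln2/c}$. By (3),
$$\mathbb ED_i(c)\le\sum_{r\ge0}\int_{u_r}^\infty e^{-c2^{-r}x^2}dx\le\frac{\sqrt\pi}{2\sqrt c}\sum_{r\ge0}2^{-r/2}\le\frac{3.1}{\sqrt c}.$$
We also have
$$\sum_{s\ge1}\mathbb E(Z_{i,s}-c^{-1/2})^+\le\int_{c^{-1/2}}^\infty\frac{dx}{2x^2}=\frac{\sqrt c}2,\qquad\sum_{s\ge1}\mathrm{CI}(c,s)\le\int_0^c\mathrm{CI}(c,s)\,ds=\sqrt{2\pi c}.$$

An arm with final counter $c_i=0$ is never pulled. For any other arm, the first $\Lambda_i+1$ pulls cost at most one each, and they include its only pull with $\underline c_t=0$.

As in [16], we bound the later pulls without regard to which agent makes them. Suppose pull $t$ is pull number $\Lambda_i+1+s$ of arm $i$, with $s\ge1$. It uses at least $s$ observations of $i$. Let $i^*$ be a fixed best arm of the acting agent, and let $D_t=D_{i^*}(\underline c_t)$. The index of $i$ is at least that of $i^*$, so the gap $\Delta_t$ of this pull satisfies
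$$\Delta_t\le D_t+Z_{i,s}+\mathrm{CI}(c_i,s).\tag{4}$$
Since $c_i\ge\underline c_t$, we have $Z_{i,s}\le\underline c_t^{-1/2}+(Z_{i,s}-c_i^{-1/2})^+$. Pull $t$ raises one counter from $\underline c_t$ to $\underline c_t+1$, so
$$\sum_{t:\underline c_t\ge1}\underline c_t^{-1/2}=\sum_i\sum_{c=1}^{c_i-1}c^{-1/2}\le\sum_{i:c_i\ge1}(2\sqrt{c_i}-1).$$
The counters are deterministic. Summing (4) therefore gives
$$\mathbb ER_T\le\sum_{i:c_i\ge1}\Big[\Lambda_i+1+4.1(2\sqrt{c_i}-1)+\big(\tfrac12+\sqrt{2\pi}\big)\sqrt{c_i}\Big]\le12\sum_i\sqrt{c_i}+\sum_i\Lambda_i.$$

Next let $y_i=\min\{1,\rho_i^{-1/2}\}$. Then $\sqrt{c_i}\le c_iy_i+\varphi(\rho_i)/4$. This is the AM–GM inequality if $\rho_i\ge1$, and it follows from the integrality of $c_i$ otherwise. Agent $j$ makes $N_j$ increments, all inside $\mathcal K_j$. By (1),
$$\sum_ic_iy_i\le\sum_jN_j\max_{i\in\mathcal K_j}y_i=\sum_{j,i}x_{ji}y_i=\Phi.$$
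Thus $12\sum_i\sqrt{c_i}\le15\Phi$.

For the gap-dependent bound, let $3\delta$ be the smallest positive $\tilde\Delta_i$. (If there is none, the regret is zero.) Hoeffding's inequality gives $\Pr(D_i(c)>\delta)\le c^{-2}\sum_ss^2e^{-2s\delta^2}$, and $\sum_{t:\underline c_t\ge1}\underline c_t^{-2}\le2K$. Together with (3), this bounds the expected number of pulls with $D_t>\delta$ or $Z_{i,s}>\delta$ by a function of $K$ and $\delta$.

For any other pull with $\Delta_t>0$, (4) gives $\tilde\Delta_i\le\Delta_t\le3\sqrt{(\ln N)/s}$. Hence $s\le9\ln N/\tilde\Delta_i^2$, and these pulls of arm $i$ cost at most $18\ln N/\tilde\Delta_i$ in total. ∎

### A.3 A Proof of Theorem 3

Let $\sigma(s)$ denote the item of rank $s$ in a ranking $\sigma$. Draw a uniform tuple from $V^{2^\ell}$. Let $\mathrm{loss}_\ell(\sigma)\ge0$ be the expected difference between its largest value and the value of its top entry under $\sigma$. Put $\mathrm{Loss}(\sigma)=\sum_\ell\mathrm{loss}_\ell(\sigma)$.

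Exactly $mw_s$ agents have their top item at rank $s$, where
$$w_s=\sum_{\ell=0}^L\Big[\Big(1-\frac{s-1}n\Big)^{2^\ell}-\Big(1-\frac sn\Big)^{2^\ell}\Big].$$
So $\mathrm{Loss}(\sigma)=\sum_sw_s(\nu_{(s)}-\nu_{\sigma(s)})$, where $\nu_{(s)}$ is the $s$-th largest value. By convexity, $w_s$ is nonincreasing. With $u_\ell=s2^\ell/n$, the $\ell$-th term is at most $\frac{2^\ell}n(1-\frac{s-1}n)^{2^\ell-1}\le e^2u_\ell e^{-u_\ell}/s$. Since $u_\ell e^{-u_\ell}\le2\int_{u_\ell/2}^{u_\ell}e^{-u}du$, we get
$$w_s\le15/s,\qquad\sum_s\sqrt{w_s}=O(\sqrt n).\tag{5}$$

By Theorem 2, $z$ pulls of CO-MOSS on one item have expected regret at most $17\sqrt z$. Their average reward is therefore within $18/\sqrt z$ of the item's value in $L^1$. The error $\zeta$ of a median of five satisfies $\Pr(|\zeta|>x)\le10\,(18/(x\sqrt z))^3$, so $\mathbb E\zeta^2\le70^2/z$. Thus, given the past, the errors of stage $r$ are independent and have second moments at most $\varepsilon_r^2$.

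Within an epoch, let $\pi_r$ be the ranking that lists $A_r$ by true value, followed by the removed items at their assigned ranks. If stage $r$ is the last, put $\pi_{r+1}=\sigma_\kappa$. Note that $\mathrm{Loss}(\pi_0)=0$. The next lemma is the main step. Its bound has no factor $L$.

**Lemma 3.** Given the history before stage $r$, $\mathbb E[\mathrm{Loss}(\pi_{r+1})-\mathrm{Loss}(\pi_r)]=O(\varepsilon_r)$.

*Proof.* Write $A=A_r$, $A'=A_{r+1}$, $\varepsilon=\varepsilon_r$, $\zeta_a=\hat\nu_a-\nu_a$ and $\zeta'_a=\hat\nu'_a-\nu_a$. The increment equals $\sum_{s\le|A|}w_s(\nu_{\pi_r(s)}-\nu_{\pi_{r+1}(s)})$.

Suppose $\bar w_s\ge0$ is nonincreasing and $\tilde\pi$ lists $A$ in decreasing order of some scores $\tilde\nu_a$. Then
$$\sum_{s\le|A|}\bar w_s(\nu_{\pi_r(s)}-\nu_{\tilde\pi(s)})\le\bar w_1\sum_{a\in A}|\nu_a-\tilde\nu_a|.\tag{6}$$
Indeed, the left side is nonpositive when $\tilde\nu$ replaces $\nu$, and each item's coefficient has absolute value at most $\bar w_1$. Taking $\bar w=w$ and $\tilde\nu=\hat\nu$ settles the case $|A|<8$.

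Otherwise $|A|\le6q$. We split $w_s=\min\{w_s,w_q\}+(w_s-w_q)^+$ and treat the two parts separately.

*The first part.* Let $\tilde\nu_a=y$ on $A'\setminus P$, and $\tilde\nu_a=\hat\nu_a$ elsewhere. On $A'\setminus P$ we have $\hat\nu_a\le y\le\hat\nu'_a+14\varepsilon$. So $|\nu_a-\tilde\nu_a|\le|\zeta_a|+|\zeta'_a|+14\varepsilon$ for every $a$. The ranking $\pi_{r+1}$ is obtained from a ranking sorted by $\tilde\nu$ by re-sorting its top block $A'$ by true value, which can only help. By (6), this part has mean at most $16\varepsilon|A|w_q=O(\varepsilon)$.

*The second part.* For $s\le q$ we have $\nu_{\pi_r(s)}\ge\nu_{\pi_{r+1}(s)}$. Let $g_x$ and $g'_x$ count the items of value at least $x$ in $A$ and in $A'$. Let $H(g)=\sum_{s=1}^g1/s$. By (5), this part is at most $15$ times
$$\sum_{s\le q}\frac{\nu_{\pi_r(s)}-\nu_{\pi_{r+1}(s)}}s=\int f(x)\,dx,\qquad f(x)=H(g_x\wedge q)-H(g'_x\wedge q).$$
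Put $\bar\zeta=q^{-1}\sum_{a\in A}|\zeta_a|$. Its $L^2$ norm is at most $6\varepsilon$. By independence, its variance is at most $6\varepsilon^2/q$.

**(1) Thresholds $x\le y-12\varepsilon$.** Let $o_x$ count the items of $P$ with value below $x$. Each has $|\zeta_a|\ge y-x$, and $f(x)\le H(q)-H(q-o_x)$.

If $y-x\ge2\bar\zeta$, then $o_x\le q/2$, so $f(x)\le2o_x/q$. These thresholds contribute at most $2\bar\zeta$. The remaining ones form an interval of length $2(\bar\zeta-6\varepsilon)^+$, whose mean is at most $2\varepsilon\sqrt{6/q}$. On it, $f\le H(q)\le2\sqrt q$. The total has mean $O(\varepsilon)$.

**(2) Thresholds $x>y-12\varepsilon$.** Condition on the first measurements. Let $b=b_x$ count the items outside $P$ with value at least $x$. Suppose $Y$ of them lie in $Z$ and $X$ of them enter $A'$. By Chebyshev's inequality, each of the $Y$ items enters independently with probability at least $3/4$. Apply the identity $\binom bu/(u+1)=\binom{b+1}{u+1}/(b+1)$ to the binomial law and then to the hypergeometric law. This gives
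$$\mathbb E\frac1{X+1}\le\frac43\,\mathbb E\frac1{Y+1}\le\frac43\cdot\frac{|A|+1}{(q+1)(b+1)}\le\frac{16}{3(b+1)}.$$
Now $f(x)\le H(g_x)-H(g_x-b+X)\le b/(g_x-b+X+1)$. If $b\le g_x/2$, this is at most $2b/g_x$. Otherwise its conditional mean is at most $16/3$. In both cases the conditional mean is at most $11b_x/g_x$, where $0/0=0$.

It remains to integrate $b_x/g_x$. Let $x_0$ be the $\lceil q/2\rceil$-th largest value in $A$. For $x>y$, every item counted in $b_x$ has $|\zeta_a|\ge x-y$. There are three ranges.

- The range $y-12\varepsilon<x\le y$ contributes at most $12\varepsilon$.
- On $y<x\le x_0$ we have $g_x\ge q/2$, so this range contributes at most $2\bar\zeta$.
- Let $x>\max\{y,x_0\}$. At least $q/2$ items of $P$ have value at most $x_0$, and so $y\le x_0+2\bar\zeta$. Every item counted in $b_x$ thus has $|\zeta_a|+2\bar\zeta\ge x-x_0$. The numbers $x_0$ and $g_x$ do not depend on the measurements. By Chebyshev's inequality, the mean contribution is at most $\int_0^\infty\min\{1,(13\varepsilon/u)^2\}\,du=26\varepsilon$.

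All contributions have mean $O(\varepsilon)$. ∎

**Lemma 4.** Let $U_\kappa=n\sqrt m\,2^\kappa$. The stages of epoch $\kappa$ finish within the epoch, and $\mathbb E\,\mathrm{Loss}(\sigma_\kappa)=O(2^{-\kappa}/\sqrt m)$. The expected regret of each epoch $\kappa\ge1$ is $O(U_\kappa)$. The same holds if all epochs are twice as long.

*Proof.* We have $|A_r|\le n2^{-r}$. The number of testers of each item in $A_r$ is
$$m\,\frac{2^\ell}n\Big(1-\frac{|A_r|}n\Big)^{2^\ell-1}\ge\frac m{6|A_r|},$$
where $0^0=1$. Each item needs $10z_r$ pulls. So stage $r$ takes at most $60|A_r|z_r/m\le120\,n4^\kappa(3/4)^r$ rounds, and these bounds sum to $\tau_\kappa$.

By Lemma 3, every $\pi_r$, and also $\sigma_\kappa$, has expected Loss $O(\sum_r\varepsilon_r)=O(2^{-\kappa}/\sqrt m)$.

The regret of a pull is the loss from choosing the item plus the loss from choosing the arm within it. Consider item choices first. A tester pulls its top item under $\pi_r$, and all other pulls follow $\sigma_{\kappa-1}$. Using the bounds on the stage lengths, item choices cost $O(m\tau_\kappa2^{-\kappa}/\sqrt m)=O(U_\kappa)$ in expectation.

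Within items, the measurements cost $O(\sum_rn2^{-r}\sqrt{z_r})=O(U_\kappa)$. The item of rank $s$ in $\sigma_{\kappa-1}$ receives at most $mw_s\tau_\kappa$ other pulls, and the regret of its CO-MOSS copy is nondecreasing in the number of pulls. By (5), these pulls cost $O(\sum_s\sqrt{mw_s\tau_\kappa})=O(U_\kappa)$. ∎

An epoch $\kappa\ge1$ starts only if $T\ge\tau_{\kappa-1}$. Summing over such epochs gives
$$\sum_\kappa U_\kappa=O(\sqrt{nmT}).\tag{7}$$
So $\mathbb ER_T\le M\tau_0+O(\sqrt{nmT})$ for every $\mu$. By symmetry all balanced loads are equal. Hence, for large $T$,
$$\Phi=\sqrt{2n\,m(L+1)T},\qquad L+1=\log_2k.$$
This proves the upper bound. The lower bound is Corollary 1. ∎

### A.4 A Proof of Theorem 4

We use the following result [2]. There is $\gamma_0>0$ such that, for every sufficiently large constant $d$, it is NP-hard to approximate the independence number of graphs of maximum degree at most $d$ within a factor $d^{\gamma_0}$.

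Let $G$ be such a graph, with $g$ vertices and independence number $\alpha\ge g/(d+1)$. Put $L=4d^4$, $n=2^L$ and $m=(2n)^{2nd}$. Give each vertex $v$ its own set $V_v$ of $n$ items. The system has the following agents, all of rate $1$.

- There is a ladder on $V_v$ for each vertex $v$, and a ladder on $V_u\cup V_v$ for each edge $uv$. Each ladder has $m$ agents per class.
- For each vertex $v$ and each integer $\ell\in(3L/4,L]$ there are $m$ *probes*. A probe is labelled by one item $a\in V_v$, its *own item*, and by one tuple $\mathbf b_u\in V_u^{2^\ell}$ for each neighbor $u$ of $v$. It holds all these items. Each label is used equally often.

We claim that, for all $T\ge T_0(d)$,
$$R_T^*=\Theta\big(\alpha\sqrt{nLmT}\big).\tag{8}$$

**(1) Lower bound.** Fix a maximum independent set $I$. In each item of $\bigcup_{v\in I}V_v$, give one arm a uniform sign $\xi_i=\pm1$. Give all other arms $\xi_i=0$, and let all $h_i=1$.

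Consider one of the $\alpha n$ signed arms $i$, lying in $V_v$. No agent is free for $i$, because every agent holding $i$ also holds its partner. Every probe of $v$ holding $i$ is pivotal, because no neighbor of $v$ is in $I$. So $F_i=0$ and $W_i\ge LmT/(4n)$. Lemma 1, with $4^r\le LmT/(8n)<4^{r+1}$, gives $R_T^*\ge\alpha n2^r/512=\Omega(\alpha\sqrt{nLmT})$.

**(2) Upper bound.** Each ladder runs CO-SH separately, with the common epoch length $\tau_\kappa=960\,n4^\kappa$. Fix an epoch $\kappa\ge1$. By Lemma 4, the ladders together cost $O(gdU_\kappa)$. They also supply rankings $\sigma_v$ and $\sigma_{uv}$ from the previous epoch, each with expected Loss at most $\epsilon=O(2^{-\kappa}/\sqrt m)$.

Draw an integer $\ell_0$ uniformly from $(L/4,L/2]$. Let $B_{uv}$ consist of the top $2n2^{-\ell_0}$ items of $\sigma_{uv}$. The endpoint owning fewer items of $B_{uv}$ *loses* the edge, with ties broken arbitrarily. The vertices that lose no edge form an independent set, so there are at most $\alpha$ of them.

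The probes now shrink their local sets in two steps.

- For each vertex $v$ that loses an edge, fix one such edge $uv$ and write $B=B_{uv}$. A probe of $v$ discards its own item $a$ if $a\notin B$ and $\mathbf b_u$ has an entry in $B$.
- From each of its tuples $\mathbf b_{u'}$, every probe keeps only the top entry under $\sigma_{u'}$.

All probes then run one fresh common copy of CO-MOSS on the reduced sets. Their regret is the loss from shrinking plus the regret of this copy.

*Loss from shrinking.* In the first step a probe loses at most $(\nu_a-\nu_b)^+$ per pull, where $b$ is the first entry of $\mathbf b_u$ in $B$. For a uniform label, given that $b$ exists, it is independent of $a$ and uniform on $B\cap V_u$. This set has at least $|B|/2$ items. The average loss in a class is therefore at most $2\Sigma/(n|B|)$, where
$$\Sigma=\sum_{a\in(V_u\cup V_v)\setminus B}\ \sum_{b\in B}(\nu_a-\nu_b)^+.$$
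A uniform tuple of length $2^{\ell_0}$ over $V_u\cup V_v$ has exactly one entry in $B$ with probability at least $1/e$. Given this event, that entry is uniform on $B$ and is the top entry, and the others are independent and uniform outside $B$. Thus $\mathrm{loss}_{\ell_0}(\sigma_{uv})\ge\Sigma/(2en|B|)$, and the average loss is at most $4e\,\mathrm{loss}_{\ell_0}(\sigma_{uv})$.

The chosen edge depends on $\ell_0$, so we bound this quantity by its sum over all edges at $v$. That sum has expectation at most $16ed\epsilon/L$. Over the $L/4$ classes of probes of $v$, the total is $O(d\epsilon)$. The second step adds at most $\sum_{u'\sim v}\mathbb E\,\mathrm{Loss}(\sigma_{u'})\le d\epsilon$. So shrinking costs $O(gd\,m\tau_\kappa\epsilon)=O(gdU_\kappa)$ in the epoch.

*Regret on the reduced sets.* These sets are fixed when the epoch starts. By Theorem 2, the conditional expected regret is at most $12\sum_i\sqrt{c_i}$, and $c_i$ is at most the number of probe pulls whose reduced set contains $i$. As the square root is subadditive, we may count tuple entries and own items separately.

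The item of rank $s$ in $\sigma_u$ is kept as a tuple entry by at most $dmw_s$ probes. By (5), tuple entries contribute $O(g\sqrt d\,U_\kappa)$.

Suppose a fraction $f_v$ of the probes of $v$ keep their own item. By Cauchy–Schwarz, these own items contribute $O(\sqrt{nLf_vm\tau_\kappa})=O(\sqrt{Lf_v}\,U_\kappa)$. If $v$ loses an edge, then
$$f_v\le2\cdot2^{-\ell_0}+\exp(-2^{L/4})\le3\cdot2^{-L/4},$$
so $Lf_v=O(1)$. Each of the at most $\alpha$ other vertices contributes $O(\sqrt L\,U_\kappa)$.

The whole epoch therefore costs $O((gd+\alpha\sqrt L)U_\kappa)$. This is $O(\alpha\sqrt L\,U_\kappa)$, because $gd\le\alpha d(d+1)\le\alpha\sqrt L$. Epoch $0$ costs at most $M\tau_0$, which is at most $\alpha$ times a function of $d$. Summing as in (7) proves (8).

For fixed $d$, the system and $T_0(d)$ can be written down in time polynomial in $g$. The local sets have size at most $4dn$. Given a large constant $k$, take the largest $d$ with $4d\,2^{4d^4}\le k$, so that $d=\Theta((\log k)^{1/4})$. By (8), approximating $R_T^*$ within $(\log k)^{\gamma_0/5}$ would approximate $\alpha$ within $O((\log k)^{\gamma_0/5})$, which is at most $d^{\gamma_0}$ for large $k$. The theorem follows with $\gamma=\gamma_0/5$. ∎
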